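\documentclass[preprint,3p,times]{elsarticle}

\usepackage{amsmath,amsfonts,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=purple]{hyperref}

\newcommand{\assign}{\mathrel{\mathop:}=}
\newcommand{\Cstab}{C_{\textup{\textsf{stab}}}}
\newcommand{\Csd}{C_{\textup{\textsf{sd}}}}
\newcommand{\amax}{a_{\textup{\textsf{max}}}}
\newcommand{\Dk}{\mathbf{D}_k}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}


\begin{document}

\begin{frontmatter}

\title{A short proof of the GMRES convergence theorem\\
for the $\Delta_k$-GenEO preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}

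\begin{abstract}
The convergence theory of two-level Schwarz methods for the Helmholtz equation usually controls the
coarse solve by a duality argument.  Dolean, Fry and Langer combined such an argument with
field-of-values estimates to bound the GMRES residuals for the heterogeneous Dirichlet problem with
the $\Delta_k$-GenEO coarse space, provided that the subdomains are small enough and the eigenvalue
threshold is large enough in terms of the wavenumber $k$.  We give a short, self-contained proof of
their theorem, under weaker hypotheses and with a better rate, that uses neither tool.
It rests on a dichotomy: under the threshold condition, either the coarse space is the whole finite
element space, or $k$ is so small that the whole domain can be treated as one more subdomain.
One elementary estimate then shows that the preconditioned operator is close in norm to a positive
definite one.  The dichotomy also reveals a limitation of the theorem, in its original form and in
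ours: for an indefinite problem, its hypotheses hold only if the coarse solve is exact.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

This note concerns the iterative solution of finite element discretisations of the heterogeneous
Helmholtz problem
\begin{equation}\label{eq:problem}
  -\nabla\cdot(A\nabla u)-k^2u=f \quad\text{in }\Omega,
  \qquad u=0 \quad\text{on }\partial\Omega.
\end{equation}
Here $k>0$ and $f\in L^2(\Omega)$, the domain $\Omega$ is a bounded polygon or Lipschitz polyhedron,
and the symmetric matrix field $A$ is bounded and uniformly positive definite.  As in~\cite{DFL}, the
problem is scaled so that $A\ge I$ and $\diam\Omega\le1$.

\medskip
\noindent
\textbf{Domain decomposition and coarse spaces.}
A two-level additive Schwarz preconditioner is the sum of solves on overlapping subdomains and a
solve in a coarse subspace $V_0$ of the finite element space $V^h$.  Cai and Widlund~\cite{CW}
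analysed it for indefinite problems.  They handled the coarse solve by the duality argument of
Schatz~\cite{Schatz} and bounded the GMRES residuals through the field of values~\cite{EES}.
GenEO coarse spaces, which are built from local eigenfunctions with eigenvalues below a threshold
$\tau$, were introduced for positive definite problems by Spillane et al.~\cite{GenEO}.
Bootland et al.~\cite{BDGMS} brought the two theories together.

\medskip
\noindent
\textbf{The $\Delta_k$-GenEO theorem.}
Dolean, Fry and Langer~\cite{DFL} put a $k$-weighted inner product into the local eigenproblems.
Their main result, \cite[Theorem~3.1]{DFL}, gives an explicit GMRES rate on sufficiently fine meshes.
For $k$ bounded away from zero, its conditions take the form
\begin{equation}\label{eq:informal}
  H\lesssim k^{-1}, \qquad (1+\Cstab)^2k^2\lesssim\tau,
\end{equation}
where $H$ is the largest subdomain diameter and $\Cstab$ is the stability constant of
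\eqref{eq:problem}.  The precise statement is Corollary~\ref{cor:DFL} below.  The proof in~\cite{DFL}
establishes solvability and stability of the local problems, and then of the coarse problem, the
latter by duality and the finite element error estimates of Schatz and Wang~\cite{SW}.  It concludes
with separate bounds for the field of values and the norm of the preconditioned operator.

\medskip
\noindent
\textbf{Relation to other work.}
The recent analysis of the $H_k$-GenEO space~\cite{Hk}, whose local eigenproblems are indefinite,
also goes through the field of values.  For other two-level Helmholtz preconditioners, Ma et
al.~\cite{MASZ} and Galkowski and Spence~\cite{GS} instead prove that a fixed-point iteration
contracts, and we do the same here.  Comparing an indefinite iteration in norm with its positive
definite counterpart is an established technique; see Bramble, Kwak and Pasciak~\cite{BKP} and
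Gopalakrishnan and Pasciak~\cite{GP}.  We also use, and prove again, the GenEO
splitting~\cite{GenEO,BDGMS,DFL} and the classical spectral bounds for a sum of orthogonal
projectors, the lower of which is P.-L.~Lions' lemma~\cite[Chapter~2]{TW}.  The step that we have not
seen elsewhere is the treatment of the coarse problem in Lemma~\ref{lem:coarse}.

\medskip
\noindent
\textbf{Contributions.}
Let $\Lambda$ be the largest number of subdomains that share a mesh element.
\begin{itemize}
\item We observe that $\tau>\Lambda^2$ forces $V_0=V^h$.  If instead $\tau\le\Lambda^2$, the
  threshold condition of~\cite{DFL} makes $k$ so small that the estimate for a subdomain applies to
  $\Omega$ itself.  In neither case does the coarse problem need an analysis of its own.
\item We deduce \cite[Theorem~3.1]{DFL}, with its constants and over its whole range of parameters,
  from three short lemmas and the triangle inequality.  The only analytic result that we quote is the
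  Friedrichs inequality.  The constant $\Cstab$ drops out of the hypotheses, the fineness of the mesh
  is replaced by invertibility of the Galerkin matrix, and the rate improves.
\item We show that, when \eqref{eq:problem} is indefinite, both the hypotheses of~\cite{DFL} and our
  weaker ones imply $V_0=V^h$ (Remark~\ref{rem:scope}).
\end{itemize}
Section~\ref{sec:framework} fixes the setting.  Section~\ref{sec:main} contains the theorem and the
three lemmas, Section~\ref{sec:proof} completes the proof, and Section~\ref{sec:conclusion} compares
it with the original one.

\section{Functional framework and discretisation}
\label{sec:framework}

The setting is that of~\cite{DFL}.  All spaces are real, and the following assumption is in force
throughout.

\begin{assumption}[Ellipticity and scaling]\label{ass:A}
We have $\diam\Omega\le1$, and $A$ is measurable and symmetric with
$|\xi|^2\le A(x)\xi\cdot\xi\le\amax|\xi|^2$ for all $x\in\Omega$ and all vectors $\xi$.
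\end{assumption}

\begin{notation}
For open $D\subseteq\Omega$, let $(\cdot,\cdot)_D$ and $\|\cdot\|_D$ be the inner product and norm of
$L^2(D)$, and put
\[
  a_D(u,v)\assign\int_D A\nabla u\cdot\nabla v\,\mathrm{d}x, \qquad
  (u,v)_{1,k,D}\assign a_D(u,v)+k^2(u,v)_D, \qquad
  \|u\|_{1,k,D}^2\assign(u,u)_{1,k,D}.
\]
The subscript $D$ is omitted if $D=\Omega$.  Functions in $H_0^1(D)$ are always extended by zero.
\end{notation}

The bilinear form of \eqref{eq:problem} is
\begin{equation}\label{eq:b}
  b(u,v)\assign a(u,v)-k^2(u,v)=(u,v)_{1,k}-2k^2(u,v).
\end{equation}
The Friedrichs inequality \cite[Theorem~13.19]{Leoni} states that
$\|v\|\le(L/\sqrt2)\|\nabla v\|$ for $v\in H^1_0(D)$ if $D$ lies between two parallel hyperplanes a
distance $L$ apart.  Since $A\ge I$, it gives
\begin{equation}\label{eq:friedrichs}
  \|v\|\le\frac{\diam D}{\sqrt2}\,\|v\|_{1,k} \qquad\text{for all } v\in H_0^1(D).
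\end{equation}

Let $V^h\subseteq H_0^1(\Omega)$ be a conforming finite element space on a simplicial mesh of size
$h$, with finite element basis $\phi_1,\dots,\phi_n$.  The Galerkin system is
$\mathbf{B}\mathbf{u}=\mathbf{f}$, where $\mathbf{B}_{ij}=b(\phi_j,\phi_i)$ and
$\mathbf{f}_i=(f,\phi_i)$.  The matrix $(\Dk)_{ij}\assign(\phi_j,\phi_i)_{1,k}$ defines an inner
product on $\mathbb{R}^n$, and $\|\mathbf{v}\|_{\Dk}=\|v\|_{1,k}$ if $\mathbf{v}$ is the coefficient
vector of $v\in V^h$.  On $V^h$, orthogonality, self-adjointness and operator norms refer to
$(\cdot,\cdot)_{1,k}$.

\subsection{Domain decomposition framework}

Each of the overlapping subdomains $\Omega_1,\dots,\Omega_N$ is the interior of a union of mesh
elements, and the support of each $\phi_j$ lies in some $\overline{\Omega_i}$.  This holds if, as
in~\cite{DFL}, layers of elements are added to a non-overlapping partition.  For $i=1,\dots,N$ let
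\[
  \widetilde V_i\assign\{v|_{\Omega_i}:v\in V^h\}, \qquad V_i\assign V^h\cap H_0^1(\Omega_i).
\]
Put $H\assign\max_{1\le i\le N}\diam\Omega_i$.  Almost every point lies in at most $\Lambda$ of these
subdomains.  Hence, for $v\in V^h$ and $v_i\in V_i$,
\begin{equation}\label{eq:overlap}
  \sum_{i=1}^N\|v\|_{1,k,\Omega_i}^2\le\Lambda\|v\|_{1,k}^2, \qquad
  \Bigl\|\sum_{i=1}^Nv_i\Bigr\|_{1,k}^2\le\Lambda\sum_{i=1}^N\|v_i\|_{1,k}^2,
\end{equation}
the second inequality by Cauchy--Schwarz at each point.

Let $V_0\subseteq V^h$ be the coarse space defined below, and set $\Omega_0\assign\Omega$.  For
$i=0,\dots,N$, let the columns of $\mathbf{E}_i$ be the coefficient vectors of a basis of $V_i$.  The
two-level preconditioner is
\[
  \mathbf{M}_{AS,2}^{-1}\assign\sum_{i=0}^N\mathbf{E}_i\mathbf{B}_i^{-1}\mathbf{E}_i^T, \qquad
  \mathbf{B}_i\assign\mathbf{E}_i^T\mathbf{B}\mathbf{E}_i.
\]
If $\mathbf{B}_i$ is invertible, then $\mathbf{E}_i\mathbf{B}_i^{-1}\mathbf{E}_i^T\mathbf{B}$ is the
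matrix of the projector $T_i:V^h\to V_i$ given by
\begin{equation}\label{eq:Ti}
  b(T_iu,v)=b(u,v) \qquad\text{for all } v\in V_i.
\end{equation}
Thus $\mathbf{M}_{AS,2}^{-1}\mathbf{B}$ is the matrix of $T\assign\sum_{i=0}^NT_i$.  We shall compare
$T$ with $P\assign\sum_{i=0}^NP_i$, where $P_i$ is the orthogonal projector onto $V_i$.  As $P_iu$
vanishes outside $\Omega_i$, Pythagoras' theorem holds in the local form
\begin{equation}\label{eq:pythagoras}
  \|P_iu\|_{1,k}^2+\|u-P_iu\|_{1,k,\Omega_i}^2=\|u\|_{1,k,\Omega_i}^2, \qquad i=0,\dots,N.
\end{equation}

\subsection{The \texorpdfstring{$\Delta_k$}{Delta-k}-GenEO coarse space}

For $i=1,\dots,N$ let
$\mathrm{dof}(\Omega_i)\assign\{j:\operatorname{supp}\phi_j\subseteq\overline{\Omega_i}\}$, and let
$\mu_j\ge1$ be the number of these sets that contain $j$.  Define $\Xi_i:\widetilde V_i\to V_i$ by
$\Xi_i(v|_{\Omega_i})\assign\sum_{j\in\mathrm{dof}(\Omega_i)}\mu_j^{-1}\mathbf{v}_j\phi_j$, so that
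\begin{equation}\label{eq:pou}
  \sum_{i=1}^N\Xi_i(v|_{\Omega_i})=v \qquad\text{for all } v\in V^h.
\end{equation}
The local eigenproblem for $p\in\widetilde V_i\setminus\{0\}$ is
\begin{equation}\label{eq:evp}
  a_{\Omega_i}(p,v)=\lambda\,(\Xi_ip,\Xi_iv)_{1,k} \qquad\text{for all } v\in\widetilde V_i,
\end{equation}
with the convention that $\lambda=\infty$ if $\Xi_ip=0$.  The two forms in \eqref{eq:evp} are positive
semi-definite, so they can be diagonalised simultaneously: apply the spectral theorem on a complement
of their common kernel, with their sum as the inner product.  Fix any basis $p_1^i,p_2^i,\dots$ of
$\widetilde V_i$ that is orthogonal for both forms.  It consists of eigenfunctions, which we number so
that $0\le\lambda_1^i\le\lambda_2^i\le\dots\le\infty$.  (By \eqref{eq:evp}, the normalised eigenbases
of~\cite{DFL} are of this kind once their members in $\ker\Xi_i$ are made $a_{\Omega_i}$-orthogonal.
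Those members do not affect the next definition.)

\begin{definition}[$\Delta_k$-GenEO coarse space~\cite{DFL}]
Given integers $m_i$ with $1\le m_i\le\dim V_i$, set
\[
  V_0\assign\operatorname{span}\{\Xi_ip_\ell^i:1\le\ell\le m_i,\ 1\le i\le N\}, \qquad
  \tau\assign\min_{1\le i\le N}\lambda_{m_i+1}^i,
\]
where $\lambda^i_{m_i+1}\assign\infty$ if $m_i=\dim\widetilde V_i$.
\end{definition}

\section{Statement of the main result and theoretical tools}
\label{sec:main}

We suppose from now on that $\tau>0$ and, with $1/\infty=0$, write
\[
  \Theta\assign\frac1\tau, \qquad \Csd\assign2+3\Lambda^2\Theta.
\]
Let $\mathbf{r}^{(m)}$ be the $m$th residual of GMRES, applied in the $\Dk$-inner product to
$\mathbf{M}_{AS,2}^{-1}\mathbf{B}\mathbf{u}=\mathbf{M}_{AS,2}^{-1}\mathbf{f}$.

\begin{theorem}[GMRES convergence]\label{thm:main}
Let Assumption~\ref{ass:A} hold, let $\mathbf{B}$ be invertible, and suppose that
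\begin{equation}\label{eq:eta}
  \eta\assign2\Lambda\Csd\,k\,\bigl(H+\Theta^{1/2}\bigr)<1.
\end{equation}
Then $\mathbf{B}_0,\dots,\mathbf{B}_N$ are invertible and, for all $m\ge0$,
\begin{equation}\label{eq:rate}
  \|\mathbf{r}^{(m)}\|_{\Dk}\le\rho^m\,\|\mathbf{r}^{(0)}\|_{\Dk}, \qquad
  \rho\assign1-\frac{1-\eta}{(\Lambda+1)\Csd}.
\end{equation}
\end{theorem}

The theorem of Dolean, Fry and Langer follows by comparing constants.

\begin{corollary}[{\cite[Theorem~3.1]{DFL}}]\label{cor:DFL}
Let Assumption~\ref{ass:A} hold.  Suppose that \eqref{eq:problem} has a unique weak solution for each
$f\in L^2(\Omega)$, with $\|u\|_{1,k}\le\Cstab\|f\|$, and that $h$ is small enough for the Galerkin
problem to be uniquely solvable.  If
\begin{equation}\label{eq:st}
  s\assign8\Lambda\Csd(1+\Cstab)\,k\,\Theta^{1/2}<1, \qquad
  t\assign6\sqrt2\,\Lambda\Csd Hk<1,
\end{equation}
then, with $c_1\assign(1-\max\{s,t\})/\Csd$ and $c_2\assign18+8\Lambda^2$,
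\begin{equation}\label{eq:DFL}
  \|\mathbf{r}^{(m)}\|_{\Dk}^2
  \le\Bigl(1-\frac{c_1^2}{c_2}\Bigr)^m\|\mathbf{r}^{(0)}\|_{\Dk}^2
  \le\Bigl(1-\frac{c_1^2}{c_2^2}\Bigr)^m\|\mathbf{r}^{(0)}\|_{\Dk}^2.
\end{equation}
\end{corollary}

\begin{proof}
The matrix $\mathbf{B}$ is invertible, and
\[
  \eta=\frac{s}{4(1+\Cstab)}+\frac{t}{3\sqrt2}\le\frac12\max\{s,t\},
\]
so Theorem~\ref{thm:main} applies.  Since $0<c_1<1$ and $1<\Lambda+1\le c_2$, we have
$\rho^2\le\rho\le1-c_1/(\Lambda+1)\le1-c_1^2/c_2\le1-c_1^2/c_2^2$.
\end{proof}

\begin{remark}[On the rate]
The last bound in \eqref{eq:DFL} is the one stated in~\cite{DFL}, and the sharper middle one is what
the proof there yields.  Both factors tend to $1$ as $\max\{s,t\}\to1$.  In contrast, \eqref{eq:st}
gives $\eta<\frac12$ and hence $\rho<1-1/(2(\Lambda+1)\Csd)$.
\end{remark}

\medskip
\noindent
\textbf{Roadmap of the estimates.}
Lemma~\ref{lem:split} is the GenEO splitting, which will bound $P$ from below.
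Lemma~\ref{lem:compare} shows that $T_i$ exists and is close to $P_i$ when $k\diam\Omega_i$ is small.
Lemma~\ref{lem:coarse} shows that the coarse projector either is the identity or falls under
Lemma~\ref{lem:compare}.

\subsection{Coarse space approximation and stable decomposition}

\begin{lemma}[GenEO splitting]\label{lem:split}
Every $v\in V^h$ can be written as $v=\sum_{i=0}^Nz_i$ with $z_i\in V_i$ and
\begin{equation}\label{eq:split}
  \|v-z_0\|_{1,k}^2\le\Lambda^2\Theta\|v\|_{1,k}^2, \qquad
  \sum_{i=0}^N\|z_i\|_{1,k}^2\le\Csd\|v\|_{1,k}^2.
\end{equation}
\end{lemma}

\begin{proof}
For $i\ge1$, expand $v|_{\Omega_i}=\sum_\ell\alpha_\ell^ip_\ell^i$ and put
$z_i\assign\sum_{\ell>m_i}\alpha_\ell^i\,\Xi_ip_\ell^i\in V_i$.  By \eqref{eq:pou}, the remainder
$z_0\assign v-\sum_{i=1}^Nz_i$ lies in $V_0$.  The $p^i_\ell$ are orthogonal for both forms in
\eqref{eq:evp}, and $\lambda_\ell^i\ge\tau$ for $\ell>m_i$.  Therefore
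\[
  \|z_i\|_{1,k}^2=\sum_{\ell>m_i}(\alpha_\ell^i)^2\|\Xi_ip_\ell^i\|_{1,k}^2
  \le\Theta\sum_{\ell}(\alpha_\ell^i)^2a_{\Omega_i}(p_\ell^i,p_\ell^i)
  =\Theta\,a_{\Omega_i}(v,v)\le\Theta\|v\|_{1,k,\Omega_i}^2 .
\]
The two inequalities in \eqref{eq:overlap} now give, in turn,
$\sum_{i=1}^N\|z_i\|_{1,k}^2\le\Lambda\Theta\|v\|_{1,k}^2$ and the first bound in \eqref{eq:split}.
The second bound follows because $\Lambda\le\Lambda^2$ and
$\|z_0\|_{1,k}^2\le2\|v\|_{1,k}^2+2\|v-z_0\|_{1,k}^2\le(2+2\Lambda^2\Theta)\|v\|_{1,k}^2$.
\end{proof}

\subsection{Projectors on small domains}

The index $i=0$ is allowed in the next lemma.

\begin{lemma}[Comparison of $T_i$ and $P_i$]\label{lem:compare}
Let $i\in\{0,\dots,N\}$ and suppose that $\varepsilon\assign k\diam\Omega_i\le\frac12$.  Then
$\mathbf{B}_i$ is invertible and
\[
  \|(T_i-P_i)u\|_{1,k}\le2\varepsilon\,\|u\|_{1,k,\Omega_i} \qquad\text{for all } u\in V^h.
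\]
\end{lemma}

\begin{proof}
For $w\in V_i$, inequality \eqref{eq:friedrichs} reads $\sqrt2\,k\|w\|\le\varepsilon\|w\|_{1,k}$.
By \eqref{eq:b} we get $b(w,w)\ge\frac34\|w\|_{1,k}^2$, so $\mathbf{B}_i$ is positive definite.
Now take $w=(P_i-T_i)u$.  Using \eqref{eq:Ti}, then \eqref{eq:b} with $(P_iu-u,w)_{1,k}=0$, and
finally the bound $k\|u-P_iu\|_{\Omega_i}\le\|u\|_{1,k,\Omega_i}$ from \eqref{eq:pythagoras}, we find
\[
  \tfrac34\|w\|_{1,k}^2\le b(w,w)=b(P_iu-u,w)=2k^2(u-P_iu,w)_{\Omega_i}
  \le\sqrt2\,\varepsilon\,\|u\|_{1,k,\Omega_i}\|w\|_{1,k}.
\]
The claim follows since $4\sqrt2/3<2$.
\end{proof}

\subsection{The coarse projector: a dichotomy}

The first bound in \eqref{eq:split} has the same norm on both sides and holds for every $v\in V^h$.
No proper subspace can satisfy such a bound with a constant below $1$.

\begin{lemma}[Dichotomy]\label{lem:coarse}
Either $V_0=V^h$ or $\Lambda\Theta^{1/2}\ge1$.  Consequently, if $\mathbf{B}$ is invertible and
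$k\Lambda\Theta^{1/2}\le\frac12$, then $\mathbf{B}_0$ is invertible and
\[
  \|T_0-P_0\|_{1,k}\le2k\Lambda\Theta^{1/2}.
\]
\end{lemma}

\begin{proof}
If $V_0\ne V^h$, choose $v\in V^h\setminus\{0\}$ orthogonal to $V_0$.  With $z_0$ from
Lemma~\ref{lem:split},
\[
  \|v\|_{1,k}\le\|v-z_0\|_{1,k}\le\Lambda\Theta^{1/2}\|v\|_{1,k},
\]
which proves the first assertion.  For the second, if $V_0=V^h$, then $\mathbf{B}_0$ is congruent to
$\mathbf{B}$ and $T_0=P_0=I$.  Otherwise $\diam\Omega_0\le1\le\Lambda\Theta^{1/2}$, and
Lemma~\ref{lem:compare} applies with $i=0$ and $\varepsilon\le k\Lambda\Theta^{1/2}$.
\end{proof}

\begin{remark}[What the threshold condition means]\label{rem:scope}
Suppose that $V_0\ne V^h$.  Then $\Lambda\Theta^{1/2}\ge1$ and $\Csd\ge5$, so \eqref{eq:eta} forces
$k<1/10$, and \eqref{eq:st} forces $k<1/40$.  In both cases $b$ is coercive on $H_0^1(\Omega)$, by
\eqref{eq:b} and \eqref{eq:friedrichs}.  Hence, for $k\ge1/10$, and in particular for every
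indefinite problem, Theorem~\ref{thm:main} and Corollary~\ref{cor:DFL} apply only when $V_0=V^h$.
This follows from their hypotheses and is not an additional assumption of our proof.
\end{remark}

\section{Proof of the main result}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{Step 1 (Spectrum of $P$).}
The operator $P$ is self-adjoint.  For $u\in V^h$, \eqref{eq:pythagoras} and \eqref{eq:overlap} give
\[
  (Pu,u)_{1,k}=\sum_{i=0}^N\|P_iu\|_{1,k}^2\le(\Lambda+1)\|u\|_{1,k}^2 .
\]
Splitting $u=\sum_{i=0}^Nz_i$ as in Lemma~\ref{lem:split} and using Cauchy--Schwarz, we also have
\[
  \|u\|_{1,k}^2=\sum_{i=0}^N(P_iu,z_i)_{1,k}\le(Pu,u)_{1,k}^{1/2}\;\Csd^{1/2}\|u\|_{1,k}.
\]
So the spectrum of $P$ lies in $[\Csd^{-1},\Lambda+1]$.

\medskip
\noindent\textit{Step 2 (Distance from $T$ to $P$).}
By \eqref{eq:eta}, both $kH$ and $k\Lambda\Theta^{1/2}$ are less than $\frac12$.  Hence
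Lemma~\ref{lem:compare} applies for $i\ge1$ and Lemma~\ref{lem:coarse} for $i=0$, and all the
$\mathbf{B}_i$ are invertible.  From \eqref{eq:overlap} we obtain
\[
  \Bigl\|\sum_{i=1}^N(T_i-P_i)u\Bigr\|_{1,k}^2
  \le\Lambda(2kH)^2\sum_{i=1}^N\|u\|_{1,k,\Omega_i}^2\le(2\Lambda kH)^2\|u\|_{1,k}^2 .
\]
Adding the coarse term yields $\|T-P\|_{1,k}\le2\Lambda k(H+\Theta^{1/2})=\eta/\Csd$.

\medskip
\noindent\textit{Step 3 (Contraction).}
Let $\omega\assign1/(\Lambda+1)$.  By Step~1, the self-adjoint operator $I-\omega P$ has its spectrum
in $[0,1-\omega/\Csd]$.  Thus
\[
  \|I-\omega T\|_{1,k}\le\|I-\omega P\|_{1,k}+\omega\|T-P\|_{1,k}
  \le1-\frac{\omega}{\Csd}+\frac{\omega\eta}{\Csd}=\rho.
\]
By the definition of GMRES, $\|\mathbf{r}^{(m)}\|_{\Dk}$ is the minimum of
$\|q(\mathbf{M}_{AS,2}^{-1}\mathbf{B})\mathbf{r}^{(0)}\|_{\Dk}$ over polynomials $q$ of degree at
most $m$ with $q(0)=1$.  The choice $q(x)=(1-\omega x)^m$ proves \eqref{eq:rate}.
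\end{proof}

\section{Conclusion and discussion}
\label{sec:conclusion}

Lemma~\ref{lem:split} and Step~1 make up the usual GenEO theory for positive definite problems, and
they are common to this proof and that of~\cite{DFL}.  The saving lies in the passage to the
Helmholtz operator, which Table~\ref{tab:compare} summarises.

\begin{table}[h]
\centering
\caption{Steps of the proof in~\cite{DFL} and their replacements.}
\label{tab:compare}
\begin{tabular}{ll}
\toprule
In~\cite{DFL} & Here \\
\midrule
Schatz--Wang error estimates (Lemma~2.5) & not needed \\
Local solvability, continuity and stability (Lemmas~3.13--3.15) & Lemma~\ref{lem:compare} \\
Coarse solvability and stability by duality (Lemmas~3.16, 3.17) & dichotomy (Lemma~\ref{lem:coarse}) \\
Field-of-values and norm bounds (Lemma~4.1), Elman's estimate & triangle inequality (Steps~2, 3) \\
\bottomrule
\end{tabular}
\end{table}

The reason why the proof is short also limits what the theorem says.  By Remark~\ref{rem:scope}, it
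gives no information about an indefinite problem with a coarse space smaller than $V^h$.  The
approximation estimate for $\Delta$-GenEO in \cite[Lemma~3.2]{BDGMS} has the same form as the first
bound in \eqref{eq:split}, so that space, too, equals $V^h$ once its threshold exceeds $\Lambda^2$.
We make no claim about other coarse spaces, such as those of~\cite{Hk,MASZ,GS}.

None of this conflicts with the experiments in~\cite{DFL}, which use thresholds below $1$ and are
presented there as going beyond the theory.  Explaining the convergence observed in them would
require a theorem that covers indefinite problems with $\tau\le\Lambda^2$, and the present note does
not provide one.

\end{document}
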